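\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RZ}{\mathbb{R}^{\infty}_{+,\mathbb{Z}}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbO}{\mathbb{O}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\Tinf}{\mathbf{T}^{\infty}}
\newcommand{\zero}{\mathbf{0}_{\infty}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\vep}{\varepsilon}

\title[Regular variation of moving averages: a short proof]{A short proof of regular variation for nonnegative moving averages with heavy-tailed innovations}
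\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_k=\sum_{l\ge0}\psi_lZ_{k-l}$, where the $Z_i$ are i.i.d.\ and nonnegative with tails regularly varying of index $-\alpha<0$, and the nonnegative coefficients satisfy $\psi_0>0$ and $\sum_l\psi_l^\delta<\infty$ for some $0<\delta<\alpha\wedge1$. Resnick and Roy showed that $(X_k,k\in\bbZ)$ is regularly varying in sequence space. We prove their theorem directly from Potter's bounds, a one-line recursion and dominated convergence. The proof uses no approximation by finite moving averages and no prior result on tails of sums, and it is the same for every $\alpha$. It also gives hidden regular variation of all orders when $\psi_l=O(\psi_{l-1})$, a condition that includes all finite moving averages.
\end{abstract}

\maketitle

\section{Introduction}

This note gives a short proof of the main theorem of Resnick and Roy \cite[Theorem 3.5]{RR}, with the same hypotheses and conclusion. The theorem concerns the process
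\[
X_k=\sum_{l=0}^\infty\psi_lZ_{k-l},\qquad k\in\bbZ .
\]
The innovations $Z_i\ge0$ are i.i.d.\ with tail index $\alpha>0$ and scaling function $b$. The constants $\psi_l\ge0$ satisfy $\psi_0>0$ and $\sum_l\psi_l^\delta<\infty$ for some $0<\delta<\alpha\wedge1$. The conclusion is that the whole sequence $\bfX=(X_k,k\in\bbZ)$ is regularly varying, and that its limit measure lives on the paths produced by a single innovation. The mode of convergence is the $\bbM_\bbO$-convergence of \cite{HL,LRR}.

The tail of one coordinate was determined by Cline \cite{Cline}, and point process limits were found by Davis and Resnick \cite{DR}. Later work allowed weaker summability conditions \cite{MS}, random matrix coefficients \cite{HS} and innovations in a Banach space \cite{MeS}. The standard method is to treat finite sums first and then to show that
\begin{equation}\label{eq:remainder}
\lim_{m\to\infty}\limsup_{t\to\infty}\,tP\Big[\sum_{l>m}\psi_lZ_{-l}>b(t)x\Big]=0,\qquad x>0 .
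\end{equation}
Much of the work lies in \eqref{eq:remainder}. For $\alpha<1$ its usual proof estimates truncated means by Karamata's theorem and Potter's bounds, and $\alpha\ge1$ needs a further argument; see \cite[Section 4.5]{R87} or, in greater generality, \cite[Section 4]{HS}. The proof in \cite{RR} quotes \eqref{eq:remainder}. It also quotes from \cite{LRR} the regular variation of an i.i.d.\ sequence and a mapping theorem, uses them to treat finite moving averages, and reaches infinite order through two approximation lemmas and an interchange of limits.

Our proof uses none of these steps. We weight each innovation by its effect on the path, call it large if it exceeds $\vep b(t)$, and split according to the first large index. Given that one innovation is large, all the others together vanish after scaling, simply because their weighted sum is finite. If none is large, the weighted sum exceeds $n\vep b(t)$ with probability $O(b(t)^{-n\delta})$, which is negligible once $n\delta>\alpha$. Since $n$ is ours to choose, a crude $\delta$-th moment replaces the sharp estimates of truncated moments, whatever the value of $\alpha$. Both $n$ and $\vep$ stay fixed, and the only limit taken is $t\to\infty$.

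The individual devices are not new. Cutting the summands at a fixed fraction of the target level is the method of Fuk and Nagaev \cite{FN}. The closest use of it that we know is by Hult, Juneja and Murthy \cite[Proposition 5]{HJM}, who study the simulation of scalar series with $\alpha>2$ and $\sum_l l\psi_l<\infty$. Following Asmussen and Kroese \cite{AK}, they also split according to the largest summand. Splitting at a first exceedance is common in extreme value theory; see, for example, the proof of \cite[Theorem 3.1]{MeS}. The recursion in Lemma \ref{lem:small} is the size-bias argument of Arratia and Baxendale \cite[Lemma 2.1 and Proposition 5.1]{AB}, which we reprove in the form needed. Our contribution is to combine these devices into a direct proof of the sequence space theorem.

Section 2 recalls the mode of convergence and the facts we need about a single innovation. Section 3.1 sets up the process, and Section 3.2 proves the main theorem. Section 3.3 is a supplement. It repeats the proof with several large indices and obtains hidden regular variation of all orders when $\psi_l=O(\psi_{l-1})$. This contains the result of \cite{RR} for finite moving averages and, under that extra condition, treats the infinite order case left open there.

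\section{Background on $\bbM_\bbO$-convergence and regularly varying tails}

\subsection{$\bbM_\bbO$-convergence in sequence space}
Let $\RZ=[0,\infty)^\bbZ$, with zero element $\zero$ and metric
\[
d(\bfx,\mathbf y)=\sum_{k\in\bbZ}2^{-|k|-1}\big(|x_k-y_k|\wedge1\big).
\]
This metric induces coordinatewise convergence. Let $\bbC$ be a closed cone and $\bbO=\RZ\setminus\bbC$. The space $\bbM(\bbO)$ consists of the Borel measures on $\bbO$ that are finite on $\{\bfx:d(\bfx,\bbC)\ge r\}$ for every $r>0$. A \emph{test function} is a continuous $f:\RZ\to[0,1]$ for which there is $\gamma>0$ such that $f(\bfx)=0$ whenever $d(\bfx,\bbC)\le\gamma$. Convergence $\mu_t\to\mu$ in $\bbM(\bbO)$ means that $\int f\,\ud\mu_t\to\int f\,\ud\mu$ for every test function. This is the definition in \cite{LRR,RR}, with the functions there normalized and extended by zero to $\bbC$. A measure on $\bbO$ that integrates every test function belongs to $\bbM(\bbO)$, since for each $r>0$ some test function equals $1$ on $\{d(\cdot,\bbC)\ge r\}$.

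We write $E[\xi;A]$ for $E[\xi\one_A]$. We use Slutsky's theorem in the following form \cite[Theorem 3.1]{Bill}: if $\xi_t\to\xi$ in law and $d(\xi_t,\xi'_t)\to0$ in probability, then $\xi_t'\to\xi$ in law.

\subsection{Regularly varying tails}
Let $(Z_i,i\in\bbZ)$ be i.i.d.\ and nonnegative, and suppose that $\bar F(x)=P[Z_0>x]$ is regularly varying with index $-\alpha<0$. Let $b(t)\to\infty$ be a scaling function, so that
\begin{equation}\label{eq:tail}
tP[Z_0>b(t)z]\to z^{-\alpha}=:\nu_\alpha(z,\infty),\qquad z>0 .
\end{equation}
Potter's bounds \cite[Theorem 1.5.6]{BGT} state that for each $\eta>0$ there is $x_0>0$ with
\[
\tfrac12\,y^{-\alpha-\eta}\le\bar F(xy)/\bar F(x)\le2y^{-\alpha+\eta},\qquad x\ge x_0,\ y\ge1 .
\]
For $0<\delta<\alpha$ they have two familiar consequences.
\begin{itemize}
\item[(P1)] $EZ_0^\delta<\infty$, and $t\,b(t)^{-p}\to0$ for every $p>\alpha$.
\item[(P2)] For each $v_*>0$ there are $C$ and $t_0$ such that $tP[Z_0>b(t)v]\le Cv^{-\delta}$ for all $v\ge v_*$ and $t\ge t_0$.
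\end{itemize}
For (P1), take $x=x_0$ and $\eta$ small, and use $t\sim1/\bar F(b(t))$. For (P2), take $x=b(t)v_*$, $y=v/v_*$ and $\eta=\alpha-\delta$, and use \eqref{eq:tail} at $z=v_*$.

\section{Main results}

\subsection{The MA($\infty$) process and its weights}
As in \cite{RR}, the nonnegative coefficients $(\psi_l,l\ge0)$ are assumed to satisfy
\begin{itemize}
\item[(A1)] $\psi_0>0$;
\item[(A2)] $\sum_l\psi_l^\delta<\infty$ for some $0<\delta<\alpha\wedge1$.
\end{itemize}
Put $\psi_l=0$ for $l<0$. Let $\bfa_i=(\psi_{k-i},k\in\bbZ)$ be the path produced by a unit innovation at time $i$. The moving average map is $\Tinf(\bfz)=\sum_iz_i\bfa_i$, summed coordinatewise, and $\bfX=\sum_iZ_i\bfa_i$. Define
\[
c_i=\sum_{k\in\bbZ}2^{-|k|-1}\psi_{k-i},\qquad Y_i=c_iZ_i,\qquad i\in\bbZ .
\]
By (A1), $c_i>0$. Since $x\mapsto x^\delta$ is subadditive, (A2) and (P1) give
\begin{equation}\label{eq:K}
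\sum_ic_i^\delta\le\sum_k2^{-(|k|+1)\delta}\sum_l\psi_l^\delta<\infty,
\qquad K:=\sum_iEY_i^\delta<\infty .
\end{equation}
Subadditivity also gives $E(\sum_iY_i)^\delta\le K$. Hence $\sum_iY_i=\sum_k2^{-|k|-1}X_k$ is finite almost surely, and $\bfX$ is a random element of $\RZ$. Dropping the truncation at $1$ from the metric, we obtain, for all $J\subset\bbZ$ and $\lambda>0$,
\begin{equation}\label{eq:dist}
d\Big(\frac{\bfX}{\lambda},\ \sum_{i\in J}\frac{Z_i}{\lambda}\,\bfa_i\Big)\le\frac1\lambda\sum_{i\notin J}Y_i .
\end{equation}

\subsection{Regular variation of the MA($\infty$) process}
The following is Theorem 3.5 of \cite{RR}.

\begin{theorem}\label{thm:main}
Let the innovations be as in Section 2.2, and let the nonnegative coefficients satisfy \textup{(A1)} and \textup{(A2)}. Then, as $t\to\infty$,
\[
tP[\bfX/b(t)\in\cdot\,]\to\nu^{(0)}(\cdot):=\sum_{i\in\bbZ}\int_0^\infty\one\{z\bfa_i\in\cdot\,\}\,\nu_\alpha(\ud z)
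\quad\text{in }\bbM(\RZ\setminus\{\zero\}).
\]
\end{theorem}

\begin{remark}
The limit is not zero, because $\nu^{(0)}\{\bfx:x_0>1\}=\sum_l\psi_l^\alpha>0$. Thus $\bfX$ is regularly varying with scaling function $b$.
\end{remark}

The proof needs one lemma.

\begin{lemma}\label{lem:small}
For every $u>0$ and every integer $n\ge0$,
\[
P\Big[\sum_iY_i\one\{Y_i\le u\}>nu\Big]\le(Ku^{-\delta})^n .
\]
\end{lemma}

\begin{proof}
Let $U_i=(Y_i/u)\one\{Y_i\le u\}\in[0,1]$ and $V=\sum_iU_i$. Since $U_i\le(Y_i/u)^\delta$, we have $EV\le Ku^{-\delta}$. The variable $V-U_i$ is independent of $U_i$ and lies between $V-1$ and $V$. So for $n\ge1$,
\[
P[V>n]\le E[V;V>n]\le\sum_iE[U_i;V-U_i>n-1]\le EV\cdot P[V>n-1].
\]
The claim follows by induction on $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f$ be a test function that vanishes where $d(\bfx,\zero)\le\gamma$. Fix an integer $n>\alpha/\delta$, put $\vep=\gamma/n$ and $v_i=\vep/c_i$, and write $b=b(t)$. Call the index $i$ \emph{large} if the event
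\[
A_i=\{Y_i>\vep b\}=\{Z_i>bv_i\}
\]
occurs. Since $\sum_iY_i<\infty$, almost surely only finitely many indices are large. Let $B_i$ be the event that $i$ is the smallest large index, and $B_*$ the event that there is none. Then
\begin{equation}\label{eq:split}
tEf(\bfX/b)=tE[f(\bfX/b);B_*]+\sum_{i\in\bbZ}tE[f(\bfX/b);B_i].
\end{equation}

\emph{No large index.} If $f(\bfX/b)>0$, then \eqref{eq:dist} with $J=\emptyset$ gives $\sum_iY_i>\gamma b=n\vep b$. On $B_*$ every $Y_i$ is at most $\vep b$. By Lemma \ref{lem:small} and (P1),
\[
tE[f(\bfX/b);B_*]\le tK^n(\vep b)^{-n\delta}\to0 .
\]

\emph{A given first large index.} Fix $i$ and condition on $A_i$. By \eqref{eq:tail}, $tP[A_i]\to v_i^{-\alpha}$, and the conditional law of $Z_i/b$ converges weakly to the probability measure $v_i^\alpha\nu_\alpha$ on $(v_i,\infty)$. The finite variable $R=\sum_{k\ne i}Y_k$ is independent of $A_i$, so $R/b\to0$ in conditional probability. Consequently
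\[
P[B_i\mid A_i]\ge P[R\le\vep b]\to1,
\]
and, by \eqref{eq:dist}, $d(\bfX/b,(Z_i/b)\bfa_i)\to0$ in conditional probability. As $B_i\subset A_i$ and $z\mapsto z\bfa_i$ is continuous, Slutsky's theorem gives
\[
tE[f(\bfX/b);B_i]=tP[A_i]\,E[f(\bfX/b)\one_{B_i}\mid A_i]\to\int_{v_i}^\infty f(z\bfa_i)\,\nu_\alpha(\ud z).
\]
The integral may be taken over $(0,\infty)$, because $d(z\bfa_i,\zero)\le zc_i\le\vep\le\gamma$ for $z\le v_i$.

\emph{Summation.} The $c_i$ are bounded, so $\inf_iv_i>0$. By (P2), for all $t\ge t_0$ and all $i$,
\begin{equation}\label{eq:dom}
tE[f(\bfX/b);B_i]\le tP[A_i]\le C\vep^{-\delta}c_i^\delta ,
\end{equation}
and the right side is summable by \eqref{eq:K}. Dominated convergence in \eqref{eq:split} yields $tEf(\bfX/b)\to\int f\,\ud\nu^{(0)}<\infty$. This proves both that $\nu^{(0)}\in\bbM(\RZ\setminus\{\zero\})$ and that the convergence holds.
\end{proof}

\subsection{Hidden regular variation}
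Hidden regular variation \cite{R02} appears when the support of one limit measure is removed and a smaller scaling is used. For i.i.d.\ sequences \cite{LRR} and finite moving averages \cite{RR}, the successive limits come from two, three or more large innovations. The proof above adapts to this setting with little change.

For $j\ge0$, let $\bbC_{\le j}$ be the set of sequences in $\RZ$ with at most $j$ positive coordinates. The cone $\Tinf(\bbC_{\le j})$ need not be closed, which is the obstacle noted in \cite[Section 3.4]{RR}. We remove its closure $\bbD_j$. On $\RZ\setminus\bbD_j$ define
\[
\nu^{(j)}(\cdot)=\sum_{I\subset\bbZ,\ |I|=j+1}\ \int_{(0,\infty)^I}\one\Big\{\sum_{i\in I}z_i\bfa_i\in\cdot\,\Big\}\prod_{i\in I}\nu_\alpha(\ud z_i).
\]
To ensure that this measure is not zero we use the condition
\begin{itemize}
\item[(A3)] there are $\rho>0$ and an integer $L\ge0$ with $\psi_l\le\rho\psi_{l-1}$ for all $l>L$.
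\end{itemize}
It holds, for instance, when the coefficients are eventually nonincreasing.

\begin{theorem}\label{thm:hrv}
Under the assumptions of Theorem \ref{thm:main}, for every $j\ge0$,
\[
tP[\bfX/b(t^{1/(j+1)})\in\cdot\,]\to\nu^{(j)}\quad\text{in }\bbM(\RZ\setminus\bbD_j).
\]
If \textup{(A3)} also holds, then $\nu^{(j)}\ne0$ for every $j$.
\end{theorem}

\begin{proof}
Let $f$ be a test function that vanishes where $d(\bfx,\bbD_j)\le\gamma$. After replacing $t$ by $t^{j+1}$, we must find the limit of $t^{j+1}Ef(\bfX/b)$, where $b=b(t)$. Fix an integer $n>(j+1)\alpha/\delta$, and define $\vep$, $v_i$, $A_i$ and large indices as before. Now let $B_*$ be the event that at most $j$ indices are large. For $|I|=j+1$, let $B_I$ be the event that $I$ consists of the $j+1$ smallest large indices.

On $B_*$, apply \eqref{eq:dist} with $J$ the set of large indices. This gives
\[
d(\bfX/b,\bbD_j)\le b^{-1}\sum_iY_i\one\{Y_i\le\vep b\}.
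\]
By Lemma \ref{lem:small} and (P1), the contribution of $B_*$ is at most $t^{j+1}K^n(\vep b)^{-n\delta}\to0$.

Next condition on $A_I=\bigcap_{i\in I}A_i$, which contains $B_I$ and satisfies $t^{j+1}P[A_I]\to\prod_{i\in I}v_i^{-\alpha}$. The variables $Z_i/b$, $i\in I$, remain independent and have the same weak limits as before. The finite variable $R=\sum_{k\notin I}Y_k$ is independent of $A_I$, so $P[B_I\mid A_I]\ge P[R\le\vep b]\to1$. By \eqref{eq:dist} and Slutsky's theorem,
\[
t^{j+1}E[f(\bfX/b);B_I]\to\int_{\prod_{i\in I}(v_i,\infty)}f\Big(\sum_{i\in I}z_i\bfa_i\Big)\prod_{i\in I}\nu_\alpha(\ud z_i).
\]
The integral may be taken over $(0,\infty)^I$: if some $z_i\le v_i$, deleting that term moves the point by at most $\vep$ and puts it in $\bbD_j$. By the second inequality in \eqref{eq:dom}, the left side is at most $\prod_{i\in I}(C\vep^{-\delta}c_i^\delta)$ for $t\ge t_0$, and this is summable over $I$. Dominated convergence gives the limit $\int f\,\ud\nu^{(j)}<\infty$.

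Finally assume (A3). Say that $\bfx$ \emph{rises} at $k$ if $x_k>\rho x_{k-1}$. The path $\bfa_i$ can rise only at points of $[i,i+L]$, and a nonnegative combination of paths can rise only where one of them does. Let $I=\{0,L+1,\dots,j(L+1)\}$, and let $G$ be the open set of sequences that rise at every point of $I$. Each interval $[i,i+L]$ contains at most one point of $I$. So $G$ is disjoint from $\Tinf(\bbC_{\le j})$, and hence from $\bbD_j$.

For $\bfx=\sum_{i\in I}z_i\bfa_i$ and $k\in I$, we have $x_k\ge\psi_0z_k$, while $x_{k-1}$ involves only the $z_i$ with $i<k$. Choosing the $z_i$ large enough in turn, from left to right, therefore puts $\bfx$ in $G$. The set of $(z_i)\in(0,\infty)^I$ with $\bfx\in G$ is thus nonempty and open, so $\nu^{(j)}(G)>0$.
\end{proof}

\begin{remark}
(i) Suppose $\psi_l=0$ for $l>m$. Then (A3) holds with $L=m$, and $\Tinf(\bbC_{\le j})$ is closed. Indeed, let $\bfz^{(r)}\in\bbC_{\le j}$ and $\Tinf(\bfz^{(r)})\to\bfx$. Since $\psi_0\bfz^{(r)}\le\Tinf(\bfz^{(r)})$, each coordinate of $\bfz^{(r)}$ is bounded in $r$. A subsequence therefore converges coordinatewise to some $\bfz\in\bbC_{\le j}$. Each coordinate of $\Tinf$ is now a finite sum, so $\bfx=\Tinf(\bfz)$. Thus Theorem \ref{thm:hrv} contains the MA($m$) result \cite[Theorem 3.4]{RR}.

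(ii) Conditions (A1) and (A2) alone do not guarantee $\nu^{(j)}\ne0$ for $j\ge1$. List all finite words $w_1,w_2,\dots$ of positive rationals. Let $(\psi_l)$ be the concatenation of $\lambda_1w_1,\lambda_2w_2,\dots$, with $\lambda_r>0$ so small that the $\delta$-th powers of the entries of $\lambda_rw_r$ sum to at most $2^{-r}$. Then (A1) and (A2) hold. Every such word occurs, at any prescribed position, in some path $z\bfa_i$. Hence $\bbD_1=\RZ$, and nothing remains after it is removed.
\end{remark}

\end{document}
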